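# Minimax Rates for the Determination-Based Correlation Coefficient under Heteroscedasticity of Unknown Form

Claude

*Autonomous unpublished manuscript*

The determination-based correlation coefficient (DBCC) of Holdovanskyi and Alieksieiev is the share of variance explained by the branches of a conditional Gaussian mixture. This paper determines how accurately it can be estimated from $N$ observations when the branch curves are bounded and Lipschitz and the branch variances vary arbitrarily in a fixed interval $[a,b]$, $0<a<b$. The minimax absolute error has the classical order $N^{-1/2}$ for one branch. We prove that it has exact order $(\log N)^{-1/2}$ for two branches and stays bounded away from zero for three. For three known constant branches with gaps $dp$ and $dq$, constant weights and uniform design, the limiting risk is $\exp\{-(\kappa+o(1))d^2(p+q-g)^2/(b-a)\}$ as $d\to\infty$. Here $\kappa=\Gamma(1/4)^4/(4\pi^3)$, and $g$ is the greatest common divisor of $p$ and $q$, taken as zero when $p/q$ is irrational. Student-$t$ components with known degrees of freedom above two restore uniform consistency for every fixed number of branches.

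*Key words and phrases:* coefficient of determination, multivalued dependence, minimax rate, heteroscedasticity, Gaussian scale mixture, heat equation.

2020 *Mathematics Subject Classification:* 62H20, 62C20, 62G05.

## Introduction

The correlation ratio can be estimated without modelling the noise variance. If the regression function is Lipschitz, products of neighbouring responses give the rate $N^{-1/2}$, however irregularly a bounded variance depends on the predictor.

Holdovanskyi and Alieksieiev [6] extend the correlation ratio to multivalued dependence. They model $Y$ given $X$ as a finite Gaussian mixture and count only the variance within components as unexplained. Their assumptions place no regularity on the component variances. They state a rate $O_p(N^{-1/3})$, suggest that averaging over bins improves it to $N^{-1/2}$, and derive asymptotic normality from a further hypothesis [6, Remark 6.3 and Theorem 6.2].

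Our first objective is to find what any estimator can achieve under such heteroscedasticity. For at most $c$ bounded Lipschitz branches with variances in $[a,b]$, the minimax absolute error satisfies

$$
R_N\asymp\begin{cases}N^{-1/2},&c=1,\\ (\log N)^{-1/2},&c=2,\\ 1,&c\ge3.\end{cases}
$$

The coefficient is identifiable in all three cases. The last two lower bounds already hold with uniform design, constant centres and weights, and infinitely differentiable variances with no common bound on their derivatives.

Our second objective is to measure the failure at three branches. Separating known centres never removes it. We find the exact exponent at which the irreducible error decays with the separation, and this exponent depends on the arithmetic of the two gaps. We also show that, with three branches and Lipschitz weights, every estimator is arbitrarily slow at some fixed distribution.

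Section 1 discusses earlier work. Section 2 sets up the model, and Section 3 supplies the analytic tool. Sections 4 and 5 treat two and three branches. Section 6 concerns Student-$t$ components, and Section 7 concludes.

## 1 Related Works

For one branch the problem is that of residual variance estimation. Devroye, Schäfer, Györfi and Walk [4] showed that no rate is possible without conditions on the regression function. Shen, Gao, Witten and Han [13] obtained sharp rates under Hölder conditions. In our two- and three-branch examples the regression function is constant. Without a predictor, Wu and Yang [16] proved the rate $N^{-1/(2c)}$ for the common variance of $c$ Gaussian components. Mixtures whose components share one unknown symmetric shape are studied in [2, 7]. Here each branch has a shape of its own after binning.

The closest work is that of Nguyen and Nguyen [11] on infinite location–scale Gaussian mixtures. They relate identifiability to the support of the mixing measure, with positive results for supports having at most two branches and counterexamples having three. The qualitative distinction between two and three branches is therefore not new. Le, Bariletto, Rinaldo and Ho [10] derive non-identifiability, and a resulting minimax obstruction, from differential equations satisfied by the kernel.

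Our main contributions are quantitative: the matching two-branch bounds and the exact three-branch exponent. With unknown centres, two competing two-branch models occupy four segments in the mean–variance plane. Linear independence fails there, so our upper bound has to use positivity.

Several tools are borrowed. Randomising a nuisance function on a fine partition is standard; see [12]. Applying functions of $\sqrt{\partial_v}$ to a smooth bump is the flatness method for the heat equation [9]. Estimates like those of Section 3 underlie the cost of fast heat controls, and $\kappa/2\approx0.6966$ is the constant in the bound of Dardé and Ervedoza [3]. The optimal constant for that problem was determined by Lissy; see the account in [5]. We claim no novelty for the constant itself, and prove the estimates in the form needed here.

## 2 The Model and a Reduction to Pooled Mixtures

### 2.1 Setup and Assumptions

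Fix $M,L>0$ and $0<a<b$. We observe $N$ independent copies of $(X,Y)$, where

$$
Y\mid X=x\ \sim\ \sum_{j=1}^c w_j(x)\,\mathcal N\big(\mu_j(x),v_j(x)\big). \tag{1}
$$

Let $\mathcal P_c$ be the class of laws satisfying the following conditions.

(B1) *Design and weights.* $X$ has any distribution on $[0,1]$, and $w(x)$ is a Borel probability vector.

(B2) *Curves.* Each $\mu_j$ is $L$-Lipschitz, and $|\mu_j|\le M$.

(B3) *Variances.* Each $v_j$ is Borel with values in $[a,b]$.

Let $Z$ be the latent branch, $U=\mu_Z(X)$ and $V=v_Z(X)$. The DBCC is

$$
\eta^2=1-\frac{\mathbb EV}{\operatorname{Var}Y}=\frac{\operatorname{Var}U}{\operatorname{Var}Y}.
$$

It is determined by the law of $(X,Y)$, because finite Gaussian mixtures are identifiable [14].

**Definition 2.1.** The *minimax risk* over a class $\mathcal Q$ is
$$R_N(\mathcal Q)=\inf_{\widehat\eta^2}\sup_{P\in\mathcal Q}\mathbb E_P|\widehat\eta^2-\eta^2(P)|.$$

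The letter $C$ denotes positive constants that depend only on fixed parameters.

### 2.2 Pooled Mixtures

A *pooled measure* is a probability measure $G=\sum_{j=1}^c\delta_{\mu_j}\otimes\nu_j$, where the $\nu_j$ are non-negative measures on $[a,b]$. Its centres are the $\mu_j$ and its weights are $w_j=\nu_j([a,b])$. Those with $|\mu_j|\le M$ form a weakly compact set $\mathcal G_c$. Regarding $G$ as a law of $(U,V)$, put

$$
P_G=\int\mathcal N(\mu,v)\,dG(\mu,v),\qquad \eta^2(G)=\frac{\operatorname{Var}_GU}{\operatorname{Var}_GU+\mathbb E_GV}.
$$

**Lemma 2.1.** *Let $G,\widetilde G$ be pooled measures. Suppose that $\mathcal Q$ contains every law (1) with uniform $X$, the constant centres and weights of $G$ or of $\widetilde G$, and $C^\infty$ variances with values in $[a,b]$. Then*

$$
R_N(\mathcal Q)\ge\tfrac12\,|\eta^2(G)-\eta^2(\widetilde G)|\,\big(1-N\,\mathrm{TV}(P_G,P_{\widetilde G})\big).
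$$

*Proof.* We may take estimators with values in $[0,1]$. Borel variances are almost-everywhere limits of smooth ones with values in $[a,b]$. Along such limits the law converges in total variation and the coefficient converges. We may therefore allow Borel variances.

Let $Q_j$ be the quantile function of $\nu_j/w_j$, ignoring zero weights. Divide $[0,1]$ into $m$ equal cells and draw independent uniform phases $\xi_1,\dots,\xi_m$. On cell $k$ set $v_j(x)=Q_j(\{mx+\xi_k\})$, where braces denote the fractional part. For every choice of phases, $(U,V)$ has law $G$, so the coefficient equals $\eta^2(G)$.

The design points lie in distinct cells with probability at least $1-N^2/m$. Given such a design, and after averaging over the phases, the responses are independent with law $P_G$. The averaged sample laws for $G$ and $\widetilde G$ are thus within $N^2/m+N\,\mathrm{TV}(P_G,P_{\widetilde G})$ in total variation. Apply Le Cam's two-point argument [15] and let $m\to\infty$. □

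### 2.3 The Single-Branch Baseline

For upper bounds it suffices to estimate $S=\mathbb EU^2$. Given $\widehat S$, the sample mean $\bar Y$ and the sample variance $s_Y^2$, set $\widehat\eta^2=(\widehat S-\bar Y^2)/\max(a,s_Y^2)$. Since $\mathbb EY^4\le C$,

$$
\mathbb E|\widehat\eta^2-\eta^2|\le C\,\mathbb E|\widehat S-S|+CN^{-1/2}. \tag{2}
$$

We record the classical case for comparison.

**Proposition 2.1.** $R_N(\mathcal P_1)\asymp N^{-1/2}$.

*Proof.* Order the sample by $X$ and take $\widehat S=N^{-1}\sum_{i<N}Y_{(i)}Y_{(i+1)}$. Given the design, its variance is $O(1/N)$ and its mean is within $(ML+M^2)/N$ of $N^{-1}\sum_i\mu_1(X_i)^2$. Now use (2).

For the lower bound take $X$ uniform, $v_1=a$ and $\mu_1(x)=\theta x$. Near a small fixed positive $\theta$, two values at distance $N^{-1/2}$ give sample laws with bounded Kullback–Leibler divergence. Their coefficients differ by order $N^{-1/2}$. □

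## 3 Moving Mass between Branches

For a compactly supported signed measure or density $\nu$ on $(0,\infty)$, write

$$
\widehat\nu(s)=\int e^{sv}\nu(dv),\qquad \Phi_\mu\nu=\int\mathcal N(\mu,v)\,\nu(dv).
$$

The moment generating function of $\Phi_\mu\nu$ is $e^{\mu t}\widehat\nu(t^2/2)$. Any three centres satisfy

$$
e^{\mu_1t}\sinh((\mu_3-\mu_2)t)-e^{\mu_2t}\sinh((\mu_3-\mu_1)t)+e^{\mu_3t}\sinh((\mu_2-\mu_1)t)=0. \tag{3}
$$

The next lemma turns (3) into an identity between mixtures and determines its cost.

We use two classical facts [1, Chapter 6] about an entire function $F$ of exponential type at most $\tau$. If $|F|\le1$ on $\mathbb R$, then $|F(z)|\le e^{\tau|\operatorname{Im}z|}$. If $F\in L^2(\mathbb R)$, then $F$ is the Fourier transform of a function supported in $[-\tau,\tau]$ (the Paley–Wiener theorem).

**Lemma 3.1.** *Let $J$ be a compact interval of length $\Delta>0$, and let $\kappa=\Gamma(1/4)^4/(4\pi^3)$.*

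(i) *If $D>0$, $F$ is entire of exponential type at most $\Delta/2$, and $|F(x)|\le e^{-D\sqrt{|x|}}$ on $\mathbb R$, then $|F(0)|\le e^{-\kappa D^2/\Delta}$.*

(ii) *For $\lambda>1$ and $D\ge0$ there is a probability density $\psi$ on $J$ with the following property. Let $h$ be even, entire of exponential type and real on $\mathbb R$, with $|h((1+i)y)|\le Ae^{D|y|}$ for real $y$. Then $h(\sqrt{2s})\widehat\psi(s)$ is the transform of a real continuous function $h[\psi]$ supported in $J$, and*

$$
\|h[\psi]\|_\infty\le C_{\lambda,\Delta}\,A\,e^{\lambda\kappa(D+1)^2/\Delta}.
$$

*Proof.* Put

$$
I=\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^{-1/2}d\theta=\frac{\Gamma(1/4)}{\sqrt\pi\,\Gamma(3/4)},\qquad\text{so that } I^2=2\kappa .
$$

*Part (i).* For $R>0$ and $|\zeta|<1$ let

$$z=\frac{2R\zeta}{1+\zeta^2},\qquad z^*=\frac{R(1-\zeta^2)}{1+\zeta^2}.$$

Direct calculation gives $\operatorname{Re}z^*\ge|\operatorname{Im}z|$. Hence $F(z)e^{-\Delta z^*/2}$ is a bounded analytic function of $\zeta$. Its boundary modulus at $e^{i\theta}$ is $|F(R/\cos\theta)|$. Jensen's inequality gives

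$$\log|F(0)|\le\Delta R/2-DI\sqrt R.$$

Take $\sqrt R=DI/\Delta$.

*Part (ii).* By translation, assume $J=[-\Delta/2,\Delta/2]$. The function

$$
K_{r,\ell}(x)=\frac{\cosh(\ell\sqrt{r^2-x^2})}{\cosh(\ell r)}
$$

is the characteristic function of a variable in $[-\ell,\ell]$. To see this, take Kac's telegraph process [8], a stationary $\pm1$ chain flipping at rate $r$. Integrate it over $[0,\ell]$ and condition on equal initial and final states. The Feynman–Kac formula gives $K_{r,\ell}$, since the numerator equals

$$\tfrac12\operatorname{tr}\exp\left[\ell\begin{pmatrix}ix&r\\ r&-ix\end{pmatrix}\right].$$

Let $u_r(x)=r-\sqrt{(r^2-x^2)_+}$. Then $|K_{r,\ell}(x)|\le2e^{-\ell u_r(x)}$, and the factor 2 can be replaced by $1+e^{-\ell r}$ when $r\ge2|x|$. Scaling and integration by parts give

$$
\int_0^\infty u_r(x)r^{-3/2}dr=2\sqrt{|x|}\int_0^{\pi/2}\sqrt{\cos\theta}\,d\theta=\frac4I\sqrt{|x|}.
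$$

Set $D_1=D+1$ and $\sqrt R=\lambda D_1I/\Delta$. For $k\ge0$ define

$$
m(dr)=\tfrac14D_1I\,r^{-3/2}dr,\qquad r_k=R\lambda^k,\qquad \ell_k=\frac1{r_k}\int_{r_k}^{r_{k+1}}r\,m(dr).
$$

Then $\sum_k\ell_k\le\lambda\, m([R,\infty))=\Delta/2$. Thus $F=\prod_kK_{r_k,\ell_k}$ is the characteristic function of a law on $J$. Since $u_r/r\le1$ is non-increasing in $r$,

$$
\sum_k\ell_ku_{r_k}(x)\ge\int_R^\infty u_r(x)\,m(dr)\ge D_1\sqrt{|x|}-\int_0^Rr\,m(dr)=D_1\sqrt{|x|}-\frac{\lambda\kappa D_1^2}\Delta .
$$

Uniformly in $D_1\ge1$, we have $\ell_kr_k\ge\lambda^{k/2}/C$, and at most $C\log(2+|x|)$ indices satisfy $r_k<2|x|$. Therefore

$$
|F(x)|\le C(1+|x|)^C\exp\big(\lambda\kappa D_1^2/\Delta-D_1\sqrt{|x|}\big).
$$

In particular, the law has a density $\psi$.

The multiplier $h(\sqrt{2iz})$ is entire of order at most $1/2$, so it does not increase the exponential type of $F$. On the real line it is bounded by $Ae^{D\sqrt{|x|}}$. The Paley–Wiener theorem gives the support of $h[\psi]$, and Fourier inversion gives continuity and the stated bound. The function is real because its transform is real for real $s$. □

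## 4 Two Branches

### 4.1 Stability of the Explained Variance

Write $\varphi_G$ for the characteristic function of $P_G$, and let $\|f\|_T=\sup_{0<t\le T}|f(t)|/t$.

**Lemma 4.1.** *For $G,\widetilde G\in\mathcal G_2$ and $T\ge1$,*

$$
|\mathbb E_GU^2-\mathbb E_{\widetilde G}U^2|\le\frac CT+CTe^{bT^2}\|\varphi_G-\varphi_{\widetilde G}\|_T .
$$

*Proof.* Put $\varepsilon=2\pi/T$, $\beta=T\|\varphi_G-\varphi_{\widetilde G}\|_T$ and $\omega=e^{-bT^2/2}$. On $[0,T]$ the two characteristic functions differ by at most $\beta$, and

$$\varphi_G(t)=\sum_jw_je^{i\mu_jt}\varphi_j(t),\qquad \omega\le\varphi_j(t)\le1.$$

The same representation holds for $\widetilde G$. With $d=\mu_2-\mu_1\ge0$, we claim that

$$
\mathbb E_{\widetilde G}(U-\mu_1)(U-\mu_2)\ge-d\,\big(\varepsilon+2d\beta/\omega^2\big). \tag{4}
$$

This is clear for $d=0$. Otherwise translate both measures so that $\mu_1=0$. Let $r_j=\operatorname{dist}(\widetilde\mu_j,d\mathbb Z)$, labelled so that $r_1\le r_2$. Since $u(u-d)\ge-d\operatorname{dist}(u,d\mathbb Z)$, it suffices to prove

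$$
\widetilde w_1r_1+\widetilde w_2r_2\le\varepsilon+2d\beta/\omega^2. \tag{5}
$$

We may assume $r_2>\varepsilon$, and hence $d>2\varepsilon$.

*The nearer centre.* We show that $r_1\le d\beta/(2\omega)$, assuming $r_1>0$. Choose $\alpha_j\in[-\pi,\pi]$ congruent to $2\pi\widetilde\mu_j/d$ modulo $2\pi$, so that $|\alpha_j|=2\pi r_j/d$. If the $\alpha_j$ have equal signs, take $k=1$. Otherwise take the least integer $k$ with $k(|\alpha_1|+|\alpha_2|)\ge\pi$. This product is then at most $2\pi$.

In either case, $e^{ik\alpha_1}$ and $e^{ik\alpha_2}$ are the ends of an arc of length at most $\pi$ whose angular distance from $1$ is at least $|\alpha_1|$. The frequency $t=2\pi k/d$ satisfies $t\le2\pi/d+\pi/r_2\le T$. At this frequency $\varphi_{\widetilde G}(t)$ lies in the convex sector over the arc, while $\varphi_G(t)$ is real and at least $\omega$. Thus

$$
\beta\ge\omega\sin\min(|\alpha_1|,\pi/2)\ge2\omega r_1/d .
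$$

*The farther centre.* At $t=\pi/d\le T$ the number $\varphi_G(t)$ is real, and $2r_j/d\le|\sin(\widetilde\mu_jt)|\le\pi r_j/d$. Comparing imaginary parts gives

$$
2\omega\widetilde w_2r_2/d\le\beta+\pi r_1/d\le3\beta/\omega .
$$

The two estimates imply (5), and hence (4).

Finally, $\mathbb E_G(U-\mu_1)(U-\mu_2)=0$. Letting $t\to0$ shows that $|\mathbb E_GU-\mathbb E_{\widetilde G}U|\le\|\varphi_G-\varphi_{\widetilde G}\|_T$. So (4) gives the required bound on $\mathbb E_GU^2-\mathbb E_{\widetilde G}U^2$. Exchange the two measures to finish. □

### 4.2 Imitating a Distant Branch

Two centres at distance $2\varepsilon$ explain a variance of at most $\varepsilon^2$. They can nevertheless imitate a model that explains a variance of order $\varepsilon$.

**Lemma 4.2.** *Let $l=(b-a)/4$. For all small $\varepsilon>0$ there are $G,\widetilde G\in\mathcal G_2$ with*

$$
\eta^2(G)\ge\varepsilon/C,\qquad\eta^2(\widetilde G)\le\varepsilon^2/a,\qquad \mathrm{TV}(P_G,P_{\widetilde G})\le Ce^{-l/(4\varepsilon^2)}.
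$$

*Proof. Splitting a central branch.* Let $W$ be standard Brownian motion and $\tau$ its exit time from $(-\varepsilon,\varepsilon)$. Since $\mathbb Ee^{\tau/\varepsilon^2}=1/\cos\sqrt2$, we have $P(\tau>l)\le Ce^{-l/\varepsilon^2}$.

Let $\rho$ be the uniform density on $[a+l,b]$, and put

$$\rho_\varepsilon(v)=\mathbb E[\rho(v+\tau);\ \tau\le l].$$

This function is supported in $[a,b]$. For small $\varepsilon$ it is at least $1/(6l)$ on $[a+l,a+3l]$.

Evaluate $W$ at an independent time with density $\rho$. The sign of $W_\tau$ is fair and independent of $\tau$, so the strong Markov property gives

$$
\big\|\Phi_0\rho-\tfrac12\Phi_\varepsilon\rho_\varepsilon-\tfrac12\Phi_{-\varepsilon}\rho_\varepsilon\big\|_1=P(\tau>l). \tag{6}
$$

*Moving the distant branch.* Take $\psi$ from Lemma 3.1(ii) with $J=[a+2l,a+3l]$, $D=2M$ and $\lambda=2$. For $0<r\le2M$ let

$$h_r(t)=\frac{\sinh(rt)}t=\int_0^r\cosh(ut)\,du.$$

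The lemma gives $\|h_r[\psi]\|_\infty\le C_1$, uniformly in $r$.

Let $\zeta=4\varepsilon^2\sum_{k\ge1}2E_k/(\pi k)^2$, where the $E_k$ are independent standard exponential variables. Euler's product for $\sinh$ gives

$$\mathbb Ee^{-s\zeta}=2\varepsilon/h_{2\varepsilon}(\sqrt{2s})\qquad(\operatorname{Re}s\ge0).$$

Comparing Fourier transforms, we obtain $\mathbb E\,h_{2\varepsilon}[\psi](\cdot+\zeta)=2\varepsilon\psi$. Also $\mathbb Ee^{\zeta/(4\varepsilon^2)}$ is a finite constant, because $2/\pi^2<1$.

Define

$$f_r(v)=\mathbb E\big[h_r[\psi](v+\zeta);\ \zeta\le l\big].$$

These functions are supported in $[a+l,a+3l]$ and bounded by $C_1$. The transform $\widehat f_r(t^2/2)$ is $h_r(t)$ times a factor independent of $r$. Identity (3) for the centres $-\varepsilon,\varepsilon,M$, and the tail bound for $\zeta$, yield

$$
\Phi_Mf_{2\varepsilon}=\Phi_\varepsilon f_{M+\varepsilon}-\Phi_{-\varepsilon}f_{M-\varepsilon},\qquad\|f_{2\varepsilon}-2\varepsilon\psi\|_1\le Ce^{-l/(4\varepsilon^2)}. \tag{7}
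$$

*The two models.* With $\theta=1/(12lC_1)$, both of the measures

$$
\delta_0\otimes\rho+\delta_M\otimes2\theta\varepsilon\psi,\qquad
\delta_\varepsilon\otimes\big(\tfrac12\rho_\varepsilon+\theta f_{M+\varepsilon}\big)+\delta_{-\varepsilon}\otimes\big(\tfrac12\rho_\varepsilon-\theta f_{M-\varepsilon}\big)
$$

are non-negative. By (6) and (7), their Gaussian mixtures differ by at most $Ce^{-l/(4\varepsilon^2)}$ in $L^1$. The first has mass $1+2\theta\varepsilon$, so normalising both changes only the constant. Call the normalised measures $G$ and $\widetilde G$. Then

$$\operatorname{Var}_GU=\frac{2\theta\varepsilon M^2}{(1+2\theta\varepsilon)^2},\qquad\operatorname{Var}_{\widetilde G}U\le\varepsilon^2.$$

Both total variances lie in $[a,b+M^2]$, and the claim follows. □

### 4.3 The Minimax Rate

**Theorem 4.1.** *Under (B1)–(B3), $R_N(\mathcal P_2)\asymp(\log N)^{-1/2}$ as $N\to\infty$. The lower bound holds on the subclass with uniform design, constant centres and weights, and $C^\infty$ variances.*

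*Proof. Lower bound.* Take $\varepsilon^2=l/(8\log N)$ in Lemma 4.2. The total variation distance is $O(N^{-2})$, and Lemma 2.1 gives the claim.

*Upper bound.* Divide $[0,1]$ into $K=\lceil N^{1/3}\rceil$ equal intervals $I_k$, with counts $N_k$, and condition on the bin memberships. In an occupied bin the responses are i.i.d. Let $\varphi_k$ be their characteristic function and $\widehat\varphi_k$ its empirical version.

Fix $x_k\in I_k$, and let $G_k\in\mathcal G_2$ be the law of $(\mu_Z(x_k),V)$ given $X\in I_k$. By (B2),

$$
\|\varphi_k-\varphi_{G_k}\|_T\le L/K,\qquad\big|\mathbb E[U^2\mid X\in I_k]-\mathbb E_{G_k}U^2\big|\le2ML/K .
$$

For $f=\widehat\varphi_k-\varphi_k$ we have $\|f\|_T\le|f'(0)|+\int_0^T|f''|$. The conditional fourth moments of $Y$ are bounded, so $\mathbb E\|f\|_T\le CT/\sqrt{N_k}$.

Choose $\widehat G_k\in\mathcal G_2$ to minimise $\|\widehat\varphi_k-\varphi_G\|_T$ to within $1/N$. Selecting from a countable dense family makes this choice measurable. Put

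$$\widehat S=\sum_k\frac{N_k}N\,\mathbb E_{\widehat G_k}U^2.$$

We have $\sum_k\sqrt{N_k}/N\le\sqrt{K/N}$. Moreover, $\sum_k(N_k/N)\mathbb E[U^2\mid X\in I_k]$ is an average of bounded i.i.d. variables with mean $S$. Lemma 4.1 therefore gives

$$
\mathbb E|\widehat S-S|\le C/T+CT^2e^{bT^2}N^{-1/3}.
$$

Take $T^2=(\log N)/(4b)$ and apply (2). □

## 5 Three Branches

### 5.1 The Irreducible Error

Fix $p,q>0$. Let $g$ be the largest number for which $p/g$ and $q/g$ are integers, and set $g=0$ if $p/q$ is irrational.

**Definition 5.1.** For $d>0$, the class $\mathcal Q_d$ consists of the laws (1) with uniform design, known centres $(\mu_1,\mu_2,\mu_3)=(-dp,0,dq)$, constant weights of at least $1/4$, and variances satisfying (B3). Its *irreducible error* is $R_\infty(d)=\lim_NR_N(\mathcal Q_d)$.

The limit exists because the risk is non-increasing in $N$.

**Theorem 5.1.** *We have $R_\infty(d)>0$ for every $d>0$, and*

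$$
\lim_{d\to\infty}\frac{\log R_\infty(d)}{d^2}=-\frac{\Gamma(1/4)^4}{4\pi^3}\cdot\frac{(p+q-g)^2}{b-a}.
$$

*The same holds when the variances are restricted to be $C^\infty$. In particular, $\inf_NR_N(\mathcal P_c)>0$ for every $c\ge3$.*

*Proof.* Put $\Delta=b-a$ and $D=d(p+q-g)$, and fix $\lambda>1$. Constants below do not depend on $d$. Let $e(t)=\sinh(dgt)$ if $g>0$, and let $e(t)=d\cdot t$ otherwise. Define

$$
H_1(t)=\frac{\sinh(dqt)}{e(t)},\qquad H_2(t)=-\frac{\sinh(d(p+q)t)}{e(t)},\qquad H_3(t)=\frac{\sinh(dpt)}{e(t)}.
$$

These are even entire functions of exponential type, and $\sum_je^{\mu_jt}H_j(t)=0$ by (3). The common zeros of $\sinh(dpt)$ and $\sinh(dqt)$ are simple and are exactly the zeros of $e$. Hence $H_1$ and $H_3$ have no common zero.

Each $H_j$ depends only on the product $d\cdot t$. Continuity and the asymptotics of $\sinh$ therefore give, for real $y$,

$$
|H_j((1+i)y)|\le Ce^{D|y|},\qquad|H_2((1+i)y)|\ge\frac{e^{D|y|}}{C(1+d|y|)}. \tag{8}
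$$

The vector $(H_j(0))_j$ is a fixed positive multiple of $(q,-p-q,p)$. So for a constant $\gamma>0$,

$$
\sum_jH_j(0)=\sum_j\mu_jH_j(0)=0,\qquad\sum_j\mu_j^2H_j(0)=\gamma d^2. \tag{9}
$$

*Lower bound.* Take $\psi$ from Lemma 3.1(ii) with $J=[a,b]$, and let $\rho$ now be the uniform density on $[a,b]$. Set

$$
G_\theta=\sum_j\delta_{\mu_j}\otimes\big(\tfrac13\rho+\theta H_j[\psi]\big),\qquad0\le\theta\le\theta_0=\frac1{12\Delta\max_j\|H_j[\psi]\|_\infty}. \tag{10}
$$

Each density in (10) is at least $\rho/4$. Their masses are $1/3+\theta H_j(0)$, which sum to one. Since $\sum_je^{\mu_jt}H_j(t)=0$, the law $P_{G_\theta}$ does not depend on $\theta$. By (9), $\operatorname{Var}_{G_\theta}U=\operatorname{Var}_{G_0}U+\theta\gamma d^2$. Lemmas 2.1 and 3.1(ii) give

$$
R_\infty(d)\ge\frac{\theta_0\gamma d^2}{2\,(b+d^2(p+q)^2)}>0,\qquad\theta_0\ge C^{-1}e^{-\lambda\kappa(D+1)^2/\Delta}.
$$

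*Upper bound.* The pooled measures with these three centres form a compact set. On it $\eta^2(G)$ is continuous, and $P_G$ is continuous in Kolmogorov distance. Fit $P_G$ to the empirical law of $Y$ by approximate minimum Kolmogorov distance. The fitted law converges in probability to the true one, uniformly over $\mathcal Q_d$. Compactness then yields

$$
R_\infty(d)\le\sup\big\{|\eta^2(G)-\eta^2(\widetilde G)|:\ P_G=P_{\widetilde G}\big\}. \tag{11}
$$

For such a pair write $G-\widetilde G=\sum_j\delta_{\mu_j}\otimes\nu_j$ and $A_j(t)=\widehat\nu_j(t^2/2)$. The $A_j$ are even, so

$$\sum_je^{\mu_jt}A_j(t)=\sum_je^{-\mu_jt}A_j(t)=0.$$

For real $t\ne0$ this system has rank two, and $(H_j(t))_j$ spans its kernel. Hence $A_j=H_jB$ for an even meromorphic function $B$. Since $H_1$ and $H_3$ have no common zero, $B$ is entire.

Let $F(z)=e^{-iz(a+b)/2}B(\sqrt{2iz})$. Then $F(z)H_2(\sqrt{2iz})$ is the Fourier transform of a signed measure of norm at most 2 on $[-\Delta/2,\Delta/2]$.

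On the circles $d(p+q)|t|=(n+\frac12)\pi$, the numerator of $H_2$ is bounded away from zero. For fixed $d$, therefore, $|1/H_2(t)|\le e^{O(|t|)}$ on these circles. The ratios of consecutive radii tend to one, so the maximum principle shows that $F$ has exponential type at most $\Delta/2$.

By (8), $|F(x)|\le Ce^{-(D/\lambda)\sqrt{|x|}}$ on $\mathbb R$. Lemma 3.1(i) gives

$$|B(0)|\le Ce^{-\kappa D^2/(\lambda^2\Delta)}.$$

The weights of $G$ and $\widetilde G$ differ by $H_j(0)B(0)$, and their total variances agree. By (9), the difference in (11) is at most $\gamma d^2|B(0)|/a$.

Let $d\to\infty$ and then $\lambda\downarrow1$ in both bounds. For the statement about $\mathcal P_c$, take $p=q=1$ and $d=M$. □

**Remark 5.1.** The exponent is discontinuous at every rational ratio of the gaps. For $p=q=1$ the factor $(p+q-g)^2$ equals 1. For $p=1$ and irrational $q$ close to 1, it is close to 4. The limit is taken with $p$ and $q$ fixed.

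**Remark 5.2.** The lower bounds of order $(\log N)^{-1/2}$ and $1$ also apply to $\eta^2_{X|Z}=\mathbb E[\operatorname{Var}(U\mid Z)]/\operatorname{Var}Y$, the target of the permutation correction in [6]. Replace $M$ by $\min(M,L/6)$ and take $X$ uniform on $[0,\frac13]\cup[\frac23,1]$. Use centres $\mu_j$ on the first interval and $-\mu_j$ on the second, joined linearly. Changing the sign of $Y$ on the second interval recovers the experiments above. Now $\mathbb E[U\mid Z]=0$, so $\eta^2_{X|Z}=\mathbb EU^2/\mathbb EY^2$, which separates our pairs by the same orders.

### 5.2 Slow Convergence at a Fixed Distribution

**Theorem 5.2.** *Fix three distinct constant centres, a sequence of estimators $\widehat\eta_N^2$, and positive numbers $r_N\to0$. There is a law (1) with these centres, uniform design, 1-Lipschitz weights of at least $1/4$, and variances satisfying (B3), for which*

$$
\limsup_{N\to\infty}P\big(|\widehat\eta^2_N-\eta^2|\ge r_N\big)\ge\tfrac14 .
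$$

*Proof.* After a translation we may use the family (10). Let $I_k=(2^{-k},2^{1-k})$ for $k\ge1$, and draw independent fair bits $\beta_k$. Put

$$\theta(x)=\varepsilon_0\sum_k\beta_k\operatorname{dist}(x,\mathbb R\setminus I_k).$$

At $x$ use the weights of $G_{\theta(x)}$. For small $\varepsilon_0$ we have $\theta\le\theta_0$, and these weights are 1-Lipschitz.

Divide $I_k$ into $m_k$ equal cells with independent uniform phases. Define the variances as in Lemma 2.1, using at $x$ the quantile functions $Q_{j,\theta(x)}$ of $G_{\theta(x)}$. After averaging over the phase, $Y$ given $X=x$ has law $P_{G_0}$.

By (9), $\mathbb EY$ does not depend on the bits or phases. Changing $\beta_k$ from 0 to 1 increases $\operatorname{Var}U$ by $\gamma d^2\varepsilon_0|I_k|^2/4$. The densities in (10) are bounded below, so $Q_{j,\theta}(u)$ is uniformly continuous in $(\theta,u)$. As $m_k\to\infty$, the contribution of $I_k$ to $\mathbb EY^2$ therefore tends to $|I_k|\int y^2dP_{G_0}$, uniformly in the bit and the phases.

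Consequently there is $\gamma_k>0$ with the following property for all large $m_k$. Whatever is fixed outside $I_k$, every coefficient with $\beta_k=1$ exceeds every coefficient with $\beta_k=0$ by at least $2\gamma_k$.

Choose increasing $N_k$ with $r_{N_k}\le\gamma_k$, and then choose such an $m_k\ge2N_k^2$. Condition on all bits and phases outside $I_k$. At sample size $N_k$, the two averaged sample laws agree unless two design points share a cell of $I_k$. Their total variation distance is thus at most $1/2$. Any test of $\beta_k$ has average error at least $1/4$, so the prior mean of $P(|\widehat\eta^2_{N_k}-\eta^2|\ge\gamma_k)$ is at least $1/4$. The reverse Fatou lemma supplies a single realisation with the stated property. □

**Remark 5.3.** These laws satisfy the distributional assumptions (A1), (A3) and (A4) of [6]. Applying the theorem to the estimator of [6] with $r_N=1/\log N$ gives such a law at which the error is not $O_p(N^{-1/3})$. Hypothesis (A6) of [6] then fails as well. This does not contradict pointwise consistency, or the normality theorem that is conditional on (A6).

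## 6 Robust Components

Student-$t$ components are suggested in [6, Remark 7.1] as protection against outliers. In a correctly specified model they also remove the irreducible error.

**Proposition 6.1.** *In (1), replace $\mathcal N(\mu,v)$ by the Student law with mean $\mu$, variance $v$ and known degrees of freedom $\alpha>2$. Under (B1)–(B3), the minimax risk tends to zero for every fixed $c$.*

*Proof.* Define $P_G$ with the new kernel, and suppose $P_G=P_{\widetilde G}$. Group $G-\widetilde G$ by its distinct centres $\mu_j$. Then $\sum_jf_j=0$ on $\mathbb R$, where

$$
f_j(y)=C_\alpha\int v^{\alpha/2}\big((y-\mu_j)^2+(\alpha-2)v\big)^{-(\alpha+1)/2}\nu_j(dv)
$$

and the $\nu_j$ are signed measures. Each $f_j$ is analytic off the rays $\{\mu_j+ir:\ |r|\ge\sqrt{(\alpha-2)a}\}$. It is bounded wherever $\operatorname{Re}y$ stays away from $\mu_j$.

The complement of all the rays is connected. Hence the identity $f_j=-\sum_{k\ne j}f_k$ continues $f_j$ across its own rays to a bounded entire function. By Liouville's theorem and decay on $\mathbb R$, $f_j=0$. Integrating gives $\nu_j([a,b])=0$, so $P_G$ determines the law of $U$.

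By compactness of $\mathcal G_c$, the quantity $\mathbb E_GU^2$ is a bounded, uniformly continuous function of $P_G$ in Kolmogorov distance. Use the estimator of Theorem 4.1 with this distance and with $\mathcal G_c$. The distances between $P_{\widehat G_k}$ and $P_{G_k}$, averaged with weights $N_k/N$, have expectation $O(N^{-1/3})$. Thus $\mathbb E|\widehat S-S|\to0$ uniformly.

Finally, $Y^2$ is uniformly integrable over the class, so the sample mean and variance also converge uniformly. □

## 7 Conclusions and Future Work

With bounded Lipschitz curves and variances unrestricted within $[a,b]$, the Gaussian DBCC inherits the parametric rate of the correlation ratio only when there is one branch. Two branches give exactly $(\log N)^{-1/2}$. Three leave a positive error even when the centres are known and separated. A uniform polynomial rate for multivalued dependence therefore needs assumptions beyond smoothness of the curves and weights.

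Three questions remain open here: the sharp rates when the variances have a prescribed modulus of continuity, the leading constant in Theorem 4.1, and the rate in Proposition 6.1.
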